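# Calibrated Forecasts for Arbitrary Sequences via Odd-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster can remain calibrated even when each outcome is chosen after the forecast is announced. Marx, Kuleshov and Ermon proved this for any compact metric outcome space and any bounded, consistent, continuous payoff in a Hilbert space, with squared miscalibration at most $B/T$ after $T$ rounds. Their proof, like the earlier arguments in defensive forecasting, delegates its central step to a theorem equivalent to Brouwer's. We give a complete proof of about one page, with the same hypotheses, algorithm and constant, that uses no minimax or fixed-point theorem. Polynomial approximation reduces the central step to a system $q_i(z)=z_i^d$ with $d$ odd. This system is solvable because a real matrix of odd size has a real eigenvalue.

## 1 Introduction

Forecasts are often made for data that react to them. A published demand forecast can change demand, and an opponent can study a prediction before choosing a move. In these settings a useful guarantee must hold for every sequence of outcomes. Marx, Kuleshov and Ermon (2025) give a very general guarantee of this kind. They encode a notion of calibration as a vector payoff and show that a deterministic forecaster can drive the average payoff to zero at rate $O(1/\sqrt T)$.

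Almost all of the difficulty is in one step: finding a forecast whose payoff lies in a prescribed halfspace for every outcome. Marx et al. obtain it from the Ky Fan minimax inequality. The simplest earlier argument we know, due to Levin (1976) and presented by Vovk (2007), obtains it from the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem. Either way, the hard part takes place inside a citation. We therefore ask: *is there a short proof in which this step is carried out in full?*

We give one. To each vector $z\in\mathbb R^n$ we attach a forecast that puts mass only on the nearly largest coordinates of $z$. We approximate its scores against $n$ outcomes by polynomials $q_i(z)$ and solve $q_i(z)=z_i^d$ for one large odd $d$. The odd power does three jobs. It forces a real solution to exist, it keeps the solution in the region where the approximation is valid, and it turns inequalities about scores into inequalities about coordinates.

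The contributions of this paper are:

1. A proof of the main theorem of Marx et al. at full strength, using only linear algebra, Weierstrass approximation and compactness of the space of forecasts.
2. A direct reduction from the halfspace step to an explicit polynomial system. It replaces both the reduction to a fixed-point theorem and the proof of that theorem.

## 2 Problem Setting

We use the setting of Marx et al. Let $\mathcal X$ be any set of features, $\mathcal Y$ a nonempty compact metric space of outcomes, and $\mathcal H$ a real Hilbert space. Let $\Delta(\mathcal Y)$ be the set of Borel probability measures on $\mathcal Y$, with the Wasserstein metric. We write $\delta_y$ for the point mass at $y$, and $s^+=\max(s,0)$.

**Online Learning.** In round $t$, Forecaster sees $x_t\in\mathcal X$ and announces $p_t\in\Delta(\mathcal Y)$. Nature then picks $y_t\in\mathcal Y$, knowing $p_t$ and the whole past.

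**Calibration.** A payoff is a map $\pi:\mathcal X\times\Delta(\mathcal Y)\times\mathcal Y\to\mathcal H$. Put
$$\pi_t=\pi(x_t,p_t,y_t),\qquad \bar\pi_T=\frac1T\sum_{t=1}^T\pi_t,\qquad \bar\pi_0=0 .$$
The *miscalibration* after $T$ rounds is $\|\bar\pi_T\|$.

**Standard Facts.** Beyond basic algebra, we use three textbook facts.

- **(F1)** $\Delta(\mathcal Y)$ is compact, and Wasserstein convergence on it is weak convergence (Villani, 2009, Chapter 6).
- **(F2)** A continuous real function on a closed cube in $\mathbb R^n$ is a uniform limit of polynomials (Weierstrass).
- **(F3)** A linear operator on a real vector space of odd dimension has a real eigenvalue, since its characteristic polynomial has odd degree.

## 3 Winning the Forecasting Game with Linear Algebra

This section states the theorem and its two ingredients, and then compares the argument with earlier ones. The complete proofs are in Appendix A.

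### 3.1 The Existence Result for Online Calibration

The hypotheses are exactly those of Marx et al. They require no convexity in $p$ and no continuity in $y$.

**Condition 1 (Boundedness).** $B:=\sup_{x,p,y}\|\pi(x,p,y)\|^2<\infty$.

**Condition 2 (Consistency).** $\mathbb E_{y\sim p}[\pi(x,p,y)]=0$ for all $x$ and $p$.

**Condition 3 (Continuity).** For all $x$ and $y$, the map $p\mapsto\pi(x,p,y)$ is continuous.

The first ingredient concerns polynomials alone.

**Lemma 3.1.** *For any real polynomials $q_1,\dots,q_n$ in $n$ variables, there are an odd integer $d\ge1$ and a point $z\in[-2,2]^n$ with $q_i(z)=z_i^d$ for all $i$.*

For large $d$, the polynomials taken modulo these equations form a space of dimension $d^n$. This dimension is odd, so (F3) applies, and the coordinates of $z$ arise as eigenvalues. One use of the lemma gives the second ingredient.

**Proposition 3.2.** *Under Conditions 2 and 3, for every $v\in\mathcal H$ and $x\in\mathcal X$ there is $p\in\Delta(\mathcal Y)$ with*
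$$\max_{y\in\mathcal Y}\ \langle v,\pi(x,p,y)\rangle\le0 .$$

The Blackwell forecasting algorithm of Marx et al. plays such a forecast in every round.

> **Algorithm 1 (Blackwell Forecasting).** For $t=1,2,\dots$:
>
> 1. Observe $x_t$.
> 2. Announce any $p_t$ with $\max_y\langle\bar\pi_{t-1},\pi(x_t,p_t,y)\rangle\le0$.
> 3. Observe $y_t$ and compute $\bar\pi_t$.

**Theorem 3.3 (Marx et al., 2025, Section 4.1).** *Under Conditions 1–3, step 2 of Algorithm 1 is always possible, and $\|\bar\pi_T\|^2\le B/T$ for every sequence $(x_t,y_t)_{t\ge1}$ and every $T\ge1$.*

### 3.2 Comparison with Fixed-Point Proofs

A comparison of proofs has to count the fixed-point theorem each one cites, because that theorem is a few lines away from the result being proved. The following observation is not new in substance (Kakade and Foster, 2008; Hazan and Kakade, 2012; Foster and Hart, 2023).

**Proposition 3.4.** *Theorem 3.3 implies that every continuous self-map of a nonempty compact convex set $K\subset\mathbb R^m$ has a fixed point.*

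Citing Brouwer's theorem, or its equivalents due to KKM and Fan, thus assumes the substance of Theorem 3.3. When that citation is replaced by a proof, the routes we know require the following work. All of them also use (F1) and the same expansion of $\|\bar\pi_T\|^2$.

| Route | Work needed for Proposition 3.2 |
|---|---|
| KKM (Levin, 1976; Gács, 2005; Vovk, 2007) | Fine triangulations and their incidence properties; Sperner's lemma by double counting and induction on dimension; a limit as the mesh shrinks; reduction to KKM |
| Ky Fan (Vovk, 2006; Marx et al., 2025) | KKM as above; deduction of Fan's inequality; semicontinuity of the payoff integrated against a mixed outcome |
| Brouwer by calculus (Milnor, 1978; Rogers, 1980) | Smooth approximation; a retraction or tangent field; the inverse function theorem and change of variables; reduction to Brouwer |
| Brouwer by algebra (see Goel et al., 2018) | The real projective Nullstellensatz via Hilbert functions and multiplicities; Borsuk–Ulam by approximation; deduction of Brouwer; reduction to Brouwer |
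| This paper | One polynomial approximation; a triangular change of basis; real eigenvalues and rank–nullity |

There are streamlined substitutes for Sperner's lemma. Takeuchi and Suzuki (2011) prove a labeling theorem on a cubical grid through six lemmas, and Petri and Voorneveld (2018) use a combinatorial lemma in the style of Scarf. Both then pass from finite grids to the continuum, and the reduction from forecasting must still be added. The proof below has no grid, boundary cases, derivatives or volume computations.

## 4 Related Work

Calibration against arbitrary sequences was first achieved, with randomized forecasts, by Foster and Vohra (1998). Deterministic versions based on fixed points appear in Kakade and Foster (2008) and Foster and Hart (2021). The passage from a halfspace condition to the rate $B/T$ is the argument of Blackwell (1956), and we use it in the form given by Perdomo and Recht (2025). Their tutorial also avoids topology, in cases where the forecast is a single number and one-dimensional root finding suffices. Farina and Perdomo (2026) obtain efficient algorithms in higher dimensions by solving expected variational inequalities, which yields distributions over forecasts.

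Proposition 3.2 is a form of the lemma of Levin and Takemura in defensive forecasting (Levin, 1976; Gács, 2005; Vovk, 2006). The closest earlier proof is that of Vovk (2007, Theorem 1). We take from it two ideas: compactness reduces the problem to finitely many outcomes, and consistency need only be tested on finitely supported forecasts. Our argument departs from it at the point where it invokes KKM.

The algebraic ingredients are classical. Solvability in Lemma 3.1 is a special case of the theorem that $n$ real forms of odd degree in $n+1$ variables have a common nontrivial real zero (Behrend, 1940). Böttger and Storch (2011) study such questions through real points of finite algebras. Our basis is the standard one for polynomials with coprime leading monomials. Reading solutions from eigenvalues is associated with Stickelberger, and the kernel-and-image parity argument is adapted from Derksen (2003).

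The idea of combining real algebra with Weierstrass approximation comes from the algebraic route to the Borsuk–Ulam theorem (Knebusch, 1982; Arason and Pfister, 1982; Goel et al., 2018). What we have not seen before is the use of a large odd power to confine the solution and read off a forecast directly. This is what lets an easy special case of Behrend's theorem do all the work.

## 5 Conclusion

The calibration theorem of Marx et al. follows from one compactness argument, one polynomial approximation, and the fact that $d^n$ is odd when $d$ is. By Proposition 3.4, the same argument also proves Brouwer's theorem.

**Limitations.** The contribution is the proof, and the theorem is unchanged. The argument proceeds by contradiction and uses a space of dimension $d^n$, so it gives no efficient implementation of Algorithm 1. The hardness result of Hazan and Kakade (2012) makes a general efficient implementation unlikely.

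## A Proofs

**Lemma 3.1.** *For any real polynomials $q_1,\dots,q_n$ in $n$ variables, there are an odd integer $d\ge1$ and a point $z\in[-2,2]^n$ with $q_i(z)=z_i^d$ for all $i$.*

*Proof.* Let $m\ge0$ bound the degree of each $q_i$, and let $C$ bound the sum of the absolute values of its coefficients. Choose an odd $d>m$ with $2^{d-m}>C$. If $r=\max_i|z_i|\ge2$, then $|q_i(z)|\le Cr^m<r^d$, so the equation fails at a coordinate with $|z_i|=r$. It therefore suffices to find any real solution.

Let $R=\mathbb R[Z_1,\dots,Z_n]$ and $g_i=Z_i^d-q_i$. For $a\in\{0,\dots,d-1\}^n$ and $b\in\mathbb Z_{\ge0}^n$,
$$\prod_i Z_i^{a_i}g_i^{b_i}=\prod_i Z_i^{a_i+db_i}+(\text{terms of lower total degree}).$$
Every monomial occurs exactly once as the leading term on the right. By triangularity, these products form a basis of $R$. Those with $b\ne0$ span the ideal $I=(g_1,\dots,g_n)$, since they lie in $I$ and multiplying a basis element by $g_i$ just raises $b_i$ by one. Hence $\dim R/I=d^n$, which is odd.

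Among the quotient rings of $R/I$ of odd dimension, let $A$ have the least dimension. Then $A$ has no nonzero ideal of even dimension, since dividing by one would give a smaller odd quotient. By (F3), multiplication by $Z_i$ on $A$ has a real eigenvalue $z_i$. The kernel of multiplication by $Z_i-z_i$ is a nonzero ideal, so its dimension is odd. The image is then an ideal of even dimension, so it is zero. Thus $Z_i=z_i$ in $A$ for every $i$, and each real number $g_j(z)$ equals $g_j(Z)=0$ in $A$. As $A\ne0$, this gives $g_j(z)=0$. ∎

**Proposition 3.2.** *Under Conditions 2 and 3, for every $v\in\mathcal H$ and $x\in\mathcal X$ there is $p\in\Delta(\mathcal Y)$ with $\max_y\langle v,\pi(x,p,y)\rangle\le0$.*

*Proof.* Put $f(p,y)=\langle v,\pi(x,p,y)\rangle$. This is continuous in $p$, and $\mathbb E_{y\sim p}f(p,y)=0$. It suffices to find $p$ with $f(p,\cdot)\le0$. The maximum is then attained, because a nonpositive function of mean zero vanishes somewhere.

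Suppose there is no such $p$. Then the open sets $\{p:kf(p,y)>2\}$, for $k>0$ and $y\in\mathcal Y$, cover $\Delta(\mathcal Y)$. By (F1), there are finitely many pairs $(k_1,y_1),\dots,(k_n,y_n)$ with
$$\max_i\,k_if(p,y_i)>2\qquad\text{for every }p\in\Delta(\mathcal Y).\tag{1}$$

For $z\in\mathbb R^n$ define
$$w_i(z)=\Big(1+z_i-\max_j z_j\Big)^+,\qquad p_z=\frac{\sum_i w_i(z)\,\delta_{y_i}}{\sum_i w_i(z)} .$$
The weights are continuous and their sum is at least $1$, so $z\mapsto p_z$ is continuous. Use (F2) to approximate $k_if(p_z,y_i)-\frac12$ within $\frac12$ on $[-2,2]^n$ by a polynomial $q_i(z)$. Lemma 3.1 then gives an odd $d$ and a point $z$ with
$$z_i^d\ \le\ k_if(p_z,y_i)\ \le\ z_i^d+1\qquad\text{for all }i.\tag{2}$$

By (1) and the upper bound in (2), some $z_j^d$ exceeds $1$. Since $d$ is odd, $\max_jz_j>1$. Every $i$ with $w_i(z)>0$ therefore has $z_i>0$, and the lower bound in (2) gives $f(p_z,y_i)>0$. So $f(p_z,\cdot)$ is positive on the whole finite support of $p_z$. This contradicts $\mathbb E_{y\sim p_z}f(p_z,y)=0$. ∎

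**Theorem 3.3.** *Under Conditions 1–3, step 2 of Algorithm 1 is always possible, and $\|\bar\pi_T\|^2\le B/T$ for every sequence $(x_t,y_t)_{t\ge1}$ and every $T\ge1$.*

*Proof.* Proposition 3.2 with $v=\bar\pi_{t-1}$ and $x=x_t$ shows that step 2 is possible. Put $S_t=t\bar\pi_t$. For any admissible $p_t$ and any $y_t$ we have $\langle S_{t-1},\pi_t\rangle\le0$, so
$$\|S_t\|^2=\|S_{t-1}\|^2+2\langle S_{t-1},\pi_t\rangle+\|\pi_t\|^2\le\|S_{t-1}\|^2+B .$$
Since $S_0=0$, we get $\|S_T\|^2\le BT$. Divide by $T^2$. ∎

### A.1 Recovering Brouwer's Theorem

The proof of the main theorem is complete. The remaining statement is used only for the comparison in Section 3.2.

**Proposition 3.4.** *Theorem 3.3 implies that every continuous self-map of a nonempty compact convex set $K\subset\mathbb R^m$ has a fixed point.*

*Proof.* Let $\phi$ be the map. Take $\mathcal Y=K$, $\mathcal H=\mathbb R$ and a single feature value. Writing $\mu_p\in K$ for the mean of $p$, set
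$$\pi(x,p,y)=\langle\phi(\mu_p)-\mu_p,\ y-\mu_p\rangle .$$
This payoff is bounded, has mean zero under $p$, and is continuous in $p$. Let Nature answer $p_t$ with $y_t=\phi(\mu_{p_t})$. Then $\pi_t=\|\phi(\mu_{p_t})-\mu_{p_t}\|^2$, so for every $T$,
$$\min_{u\in K}\|\phi(u)-u\|^2\le\bar\pi_T\le\sqrt{B/T}.$$
The minimum is therefore zero. ∎
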